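# Optimal Decision Trees with Multiway Branches in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a table with $N$ entities and $m$ attributes, we seek a decision tree that identifies an unknown entity with the least average number of tests. The best known exact algorithms take about $2^{\min(N,m)}$ steps, and the bound $2^N$ dates from 1972. We find an optimal tree in time $2^{o(N)}$ whenever $m\le N^{1+o(1)}$, however many values an attribute takes. For quasi-polynomial $m$, we show that the problem has exactly the same exponent as Set Cover with sets of polylogarithmic size. For every $m$, we obtain a $4$-approximation in time $m^{O(\sqrt N)}\mathrm{poly}(N)$. All three results come from a new structure theorem for optimal trees.

## 1 Introduction

A diagnostic procedure must find out which of several known cases it is facing. It performs tests one at a time, and each outcome may influence the next choice. For fifty years the design of such procedures has been a choice between greedy rules, which may be far from optimal, and exponential dynamic programming. We show that exact optimization is possible in subexponential time, unless the tests far outnumber the cases.

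**Problem Statement.** A table has $N$ distinct rows, called *entities*, and $m$ columns, called *attributes*. Each internal node of a decision tree tests an attribute and branches on its value, and every entity must arrive at a leaf of its own. The cost of the tree is the sum of the depths of its leaves. The $\mathcal{DT}$ problem asks for a tree of minimum cost.

**Example:** Take the entities $(i,j)$ with $1\le i\le n$ and $j\in\{1,2\}$. Attribute $a_i$ has value $j$ on $(i,j)$ and value $0$ elsewhere. Attribute $b$ always reports $j$. Testing $a_1,a_2,\ldots$ in turn costs $n^2+n$. Although $b$ halves the table, the best tree that starts with $b$ costs $n^2+3n-2$. So a balanced test can be useless. Notice, however, that this table consists of two clusters, and every attribute is almost constant on each. We shall see that the deep part of every optimal tree looks like this. □

Garey [1] solved the problem by dynamic programming over the $2^N$ sets of entities. Indexing the subproblems by sets of attributes gives time $2^m\mathrm{poly}(N,m)$ instead. We know of no bound $(2-\varepsilon)^N$ in the literature, even for $m=2N$.

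Hyafil and Rivest [2] proved NP-hardness, and later work turned to approximation. Kosaraju et al. [3] obtained the ratio $O(\log N)$ for binary attributes. For multiway attributes, a ratio below $4$ is NP-hard to achieve [4]. Chakaravarthy, Pandit, Roy and Sabharwal [5] obtained $4\log N$, by treating a centroidal path of the tree as a solution to Min Sum Set Cover (MSSC) [6]. Gupta et al. [7] obtained $O(\log N)$ for weighted entities. Li et al. [8] combined a greedy rule with exhaustive search near the root, and got the ratio $(9+\varepsilon)/\alpha$ in time $2^{O(N^\alpha\log N\log m)}$ for $0<\alpha<1$.

We prove three results.

1. An optimal tree can be found in time $2^{o(N)}$ when $m\le N^{1+o(1)}$. Moreover, for each $\varepsilon>0$ there is a $\delta>0$ such that time $2^{\varepsilon N}$ suffices when $m\le N^{1+\delta}$.
2. With quasi-polynomially many attributes, $\mathcal{DT}$ has the same exponent as Set Cover with sets of polylogarithmic size.
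3. The ratio $4$ is attainable in time $m^{O(\sqrt N)}\mathrm{poly}(N)$. At this running time the guarantee of [8] is about $18$.

The first result is incompatible with the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see [9]), one of them by OpenAI's method of *rational interpolation* [10]. Chen, Mao and Zhang [9] applied the method to Set Cover with sets of size $o(\log n)$. These results do not apply directly to $\mathcal{DT}$. A tree can take $N\log N$ bits to describe, the table may be dense, and both the cost and the effect of a test depend on the tests before it.

Our contribution is to remove these obstacles, by turning the approximate connection between paths and covers in [5] into an exact reduction. There are two ingredients. First, the entities at a deep node of an optimal tree form a few clusters on which every attribute is almost constant. Second, on such a table the order of nearly all tests may be forgotten, because a random order repairs the resulting conflicts at no expected loss. What remains is a sparse partition problem, which we solve by the method of [10,9]. Since [9] describes that method as not yet independently verified, we prove the case we need in full.

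We do not beat $2^N$ for every polynomial $m$. By our second result, a bound $(2-\varepsilon)^N\mathrm{poly}(m)$ for all tables would refute the Log-Set-Cover conjecture [11], which [9] leaves open. The problem with arbitrary weights on the entities also remains open.

## 2 Preliminaries

Logarithms are binary. Let $\mathcal E$ be the set of entities, and write $e.a$ for the value of attribute $a$ on entity $e$. For $E\subseteq\mathcal E$, let $\mathrm{opt}(E)$ be the least cost of a decision tree for $E$, with $\mathrm{opt}(\emptyset)=0$. For a node $v$, let $L(v)$ be the set of entities below it.

A tree may contain *unary* nodes, which have one child. Deleting them lowers the cost, so an optimal tree has none. Every subtree of an optimal tree is optimal. The *restriction* of a tree to a set $X$ keeps the paths to the entities of $X$ and then deletes the unary nodes.

For a set $B$ of attributes, the *$B$-classes* of $E$ are the maximal subsets of $E$ on which every attribute of $B$ is constant. As in [5], the *coverage* of $a$ on $E$ is $|E|$ minus the size of the largest $\{a\}$-class of $E$.

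**Proposition 1.** *(a) If $E_1,\ldots,E_k$ are disjoint subsets of $E$, then $\sum_i\mathrm{opt}(E_i)\le\mathrm{opt}(E)$.*

*(b) If $P\subseteq P'$, then $\mathrm{opt}(P')\le\mathrm{opt}(P)+|P'|\cdot|P'\setminus P|$. In particular, $\mathrm{opt}(P)\le|P|^2$.*

*Proof.* Part (a) is from [5]: restrict an optimal tree for $E$ to each $E_i$. For (b), insert the new entities one at a time. An optimal tree for $p\ge1$ entities has depth at most $p-1$. A new entity either needs a new branch, or reaches a leaf where one more test is needed. The cost grows by at most $p+1\le|P'|$. □

We call $E$ *$\kappa$-clustered* if there are at most $\kappa$ rows, called *prototypes*, and an assignment of a prototype to each entity of $E$, such that for every attribute $a$ the set

$$S_a=\{e\in E:\ e \text{ differs from its prototype on } a\}$$

has at most $\kappa$ elements. The prototypes need not occur in the table.

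## 3 The Algorithm

The algorithm has a depth parameter $D\ge1$. Throughout, put

$$h=\lceil 2N/D\rceil,\qquad \kappa=6h^2,\qquad w=3\kappa^2 .$$

It tries all possibilities for the first $D$ levels of the tree. At depth $D$ it looks for clusters, and it gives up on a subproblem if it finds none (see Figure 1).

```
Procedure Cluster(E)
  B := the empty set.
  While some attribute has coverage at least 4h on some B-class of E,
    add that attribute to B.
  Give each B-class the prototype that has, on every attribute,
    a most frequent value in that class.

Procedure Solve(E, i)
  If |E| = 1, Return 0.
  If i < D, Return the minimum, over attributes a not constant on E, of
    |E| + (sum of Solve(X, i+1) over the {a}-classes X of E).
  Run Cluster(E).
  If its prototypes show that E is κ-clustered,
    Return opt(E), computed by Lemmas 2 and 3.
  Return infinity.
```

**Fig. 1.** The algorithm. The initial call is Solve($\mathcal E$, 0).

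Write $\psi(\delta)=\sqrt\delta\,\log^{3/2}(2/\delta)$. This tends to $0$ with $\delta$.

**Theorem 1.** *Let $\log\log N/\log N\le\delta\le1$. If $m\le N^{1+\delta}$, an optimal decision tree can be found deterministically in time $2^{O(\psi(\delta)N)}$. For $m\le N\log^{O(1)}N$, this is $2^{O(N(\log\log N)^2/\sqrt{\log N})}$.*

**Theorem 2.** *For every $\gamma\in[0,1]$, the following are equivalent.*

*(a) For every constant $d$, the $\mathcal{DT}$ problem with $m\le2^{\log^dN}$ can be solved in time $2^{\gamma N+o(N)}$.*

*(b) For every constant $d$, Set Cover on $n$ elements with sets of size at most $\log^dn$ can be solved in time $2^{\gamma n+o(n)}$.*

**Theorem 3.** *For every table, a tree of cost at most $4\,\mathrm{opt}(\mathcal E)$ can be found in time $m^{O(\sqrt N)}\mathrm{poly}(N)$.*

Theorem 1 is proved in the next section, and Theorems 2 and 3 in Section 8.

## 4 Analysis of the Algorithm: Proof of Theorem 1

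The proof uses three lemmas. The first is the structure theorem, proved in Section 5.

**Lemma 1.** *Let $v$ be a node at depth $D$ of an optimal tree for $\mathcal E$. Then Cluster($L(v)$) ends with $|B|\le2h$, and its prototypes show that $L(v)$ is $\kappa$-clustered.*

We reduce clustered tables to the following problem, in which order plays no part.

**Quota Partition (QP):** An instance has a ground set $U$ with $|U|\le N$, and some *groups*. Each group $\beta$ has a quota $t_\beta$ and a size $s_\beta$, both in $\{1,\ldots,N\}$. It also has at most $m$ *windows*, which are subsets of $U$ with at most $w$ elements. A *piece* of $\beta$ is an $s_\beta$-element subset $P$ of one of its windows. It has an integer cost in $[0,|P|^2]$, which may depend on the window. A solution selects $t_\beta$ pieces from each group $\beta$, so that the selected pieces partition $U$. The optimum is the least total cost of a solution, or $\infty$ if there is none.

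**Lemma 2.** *Let $E$ be $\kappa$-clustered. In time $(Nm)^{O(w^9)}$ one can list QP instances, each with at most $w^9$ groups and an integer offset, such that $\mathrm{opt}(E)$ is the minimum over the list of the offset plus the optimum.*

**Lemma 3.** *Let $m$ and $\delta$ be as in Theorem 1, and let $w\le\log^{O(1)}N$. A QP instance with at most $w^9$ groups can be solved deterministically in time $2^{O(\psi(\delta)N)}$.*

Lemmas 2 and 3 are proved in Sections 6 and 7. Assuming all three lemmas, take

$$D=\lceil N/\log^2(Nm)\rceil. \tag{1}$$

Then $h$, $\kappa$ and $w$ are polylogarithmic in $N$.

Every finite value returned by Solve($E,i$) is the cost of some tree for $E$. Conversely, fix an optimal tree for $\mathcal E$. We claim that Solve($L(v),i$) returns $\mathrm{opt}(L(v))$ for each of its nodes $v$ at depth $i\le D$. This is clear for leaves, and it holds at depth $D$ by Lemma 1. It follows for the other nodes by induction upwards, because the attribute of $v$ is among those tried. So the algorithm returns $\mathrm{opt}(\mathcal E)$.

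A call at depth $i$ is determined by $i$ attributes and one entity. Hence there are at most $(D+1)Nm^D=2^{O(N/\log N)}$ calls. Each solves at most quasi-polynomially many QP instances. The total time is $2^{O(\psi(\delta)N)}$.

All our arguments use $N$ only as an upper bound on the number of entities. So we can compute $\mathrm{opt}(E)$ for any $E\subseteq\mathcal E$ within the same time. Polynomially many such computations give an optimal tree, from the root down. □

## 5 Deep Nodes Are Clustered

In this section we prove Lemma 1. Let $T$ be the optimal tree and let $E=L(v)$.

**Claim 1:** For every set $B$ of attributes, all but at most $h|B|$ entities of $E$ lie in at most $h$ of the $B$-classes.

*Proof.* Call a $B$-class of $\mathcal E$ *busy* if at least $D/2$ of its entities lie outside $E$. There are at most $2N/D\le h$ busy classes. Let $k$ be the number of entities of $E$ in the other classes.

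Form a new tree that first tests all of $B$, and then uses on each class $X$ the restriction of $T$ to $X$. Suppose that $X$ meets $E$ and is not busy. A proper ancestor of $v$ survives in the restriction only if some entity of $X$ leaves the path to $v$ there. So at least $D/2$ of these ancestors disappear, and every entity of $X\cap E$ saves that many tests.

The new tree therefore costs at most $\mathrm{cost}(T)+|B|N-kD/2$. Since $T$ is optimal, $k\le2N|B|/D\le h|B|$. □

Define $\varphi(B)=\sum_X\min(|X|,2h)$, where $X$ ranges over the $B$-classes of $E$. Splitting a class never lowers $\varphi$.

Suppose that Cluster adds an attribute with coverage at least $4h$ on a class $X$. Before the split, $X$ contributes $2h$. If no part of $X$ has more than $2h$ entities, the parts contribute $|X|\ge4h$. Otherwise the largest part contributes $2h$, and the other parts together contribute at least $2h$. So every iteration raises $\varphi$ by at least $2h$. With Claim 1, the final set $B$ satisfies

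$$2h|B|\le\varphi(B)\le h\cdot2h+h|B| .$$

Thus $|B|\le2h$.

By Claim 1 again, $E$ consists of at most $h$ classes and at most $2h^2$ further entities. So there are at most $3h^2\le\kappa$ prototypes. Every attribute has coverage below $4h$ on every class, and hence $|S_a|\le h\cdot4h+2h^2=\kappa$. □

## 6 From Clustered Tables to Partitions

In this section we prove Lemma 2. We describe a tree by a small explicit part, together with paths whose tests are left open.

A *plan* consists of a nonempty set $E_0\subseteq E$, a decision tree $T_0$ for $E_0$ without unary nodes, and some *blocks*. Each block is placed directly above a node of $T_0$, and the blocks above the same node are ordered. A block $\beta$ has a length $t_\beta$ and a size $s_\beta$. It stands for a path of $t_\beta$ tests, each of which splits off $s_\beta$ entities. It is *long* if $t_\beta\ge6w$, and *short* otherwise. The depth $d(\cdot)$ of a leaf or block is the number of nodes of $T_0$ above it, plus the total length of the blocks above it.

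A plan defines a QP instance on $U=E\setminus E_0$, whose groups are the blocks. Let $C_\beta$ be the set of entities of $E$ that arrive at the place of $\beta$ when sent down $T_0$, ignoring all blocks. Fix a leaf $e_\beta$ of $T_0$ below $\beta$. For an attribute $a$, put

$$Y_{\beta,a}=\{e\in C_\beta:\ e.a\ne e_\beta.a\}.$$

This set is a window of $\beta$ if it has at most $w$ elements and is disjoint from $E_0$. We write $(a,P)$ for a piece in this window. Its cost $I(a,P)$ is the sum of $\mathrm{opt}(X)$ over the $\{a\}$-classes $X$ of $P$. The offset of the plan is

$$\sum_{e\in E_0}d(e)+\sum_\beta s_\beta\sum_{i=1}^{t_\beta}\bigl(d(\beta)+i\bigr).$$

The *value* of a solution is the offset plus the cost of its pieces.

**Remark:** The value pretends that a test splits off only its own piece. In reality it splits off every entity of its window that is still present. This can make a side branch more expensive, an effect that does not occur in MSSC.

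### 6.1 Turning a Solution into a Tree

**Claim 2:** Suppose that a plan has a solution of value $V$, in which the pieces of the short blocks contain $k$ entities in total. Then $\mathrm{opt}(E)\le V+wk$.

*Proof.* Order the pieces of each block uniformly at random. Replace block $\beta$ by a path that tests their attributes in this order, continuing after each test along the value taken by $e_\beta$. On every other branch of these tests, attach an optimal tree for the entities that take it. We say that these entities *exit* at that test.

An entity of $E_0$ lies in no window, so it reaches its leaf. An entity in a piece of $\beta$ belongs to $C_\beta$, so it exits at the test of its own piece or earlier. We have therefore built a decision tree for $E$. Let $g_e\ge0$ be the number of levels by which $e$ exits early.

Let $P'$ be the set of entities that exit at the test of a piece $(a,P)$. It lies in the window of that piece, so $|P'|\le w$. Applying Proposition 1 to each $\{a\}$-class gives

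$$I(a,P')\le I(a,P\cap P')+w|P'\setminus P|\le I(a,P)+w|P'\setminus P| .$$

The entities in the sets $P'\setminus P$ are exactly those that exit early. Hence the tree costs at most

$$V+\sum_{e\in U}\bigl(w\cdot\mathbf 1[g_e>0]-g_e\bigr). \tag{2}$$

Every term of the sum is at most $w$. Now let $e$ belong to a piece of a long block of length $t$, and let $i$ be the random position of that piece. There are three cases.

- The entity $e$ lies in the window of a selected piece of a block above its own. Then $g_e\ge i$, so $\mathbb E[g_e]\ge(t+1)/2\ge w$.
- The entity $e$ lies in the window of another selected piece of its own block. If that piece has position $i'$, then $g_e\ge\max(i-i',0)$. So $\mathbb E[g_e]\ge(t+1)/6\ge w$.
- Neither holds. Then $g_e=0$ for every order.

In each case the term of $e$ has expectation at most $0$. The expectation of (2) is thus at most $V+wk$. □

### 6.2 Finding a Small Plan

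Let $T$ be an optimal tree for $E$. Send each prototype down $T$, until it reaches a leaf or finds no branch for its value. Let $\Pi(u)$ be the set of prototypes that reach node $u$. The nodes with $\Pi(u)\ne\emptyset$ form the *spine*. A spine node $u$ is *plain* if it has a child $u'$ with $\Pi(u')=\Pi(u)$, and *special* otherwise.

The sets $\Pi(u)$ of the special nodes are distinct and nonempty, and they form a laminar family. So there are at most $2\kappa$ special nodes. The plain nodes form at most $2\kappa$ paths, each ending directly above a special node. We call these paths *segments*. Let $Z$ be the union of the sets $S_a$ over the attributes tested at special nodes. Then $|Z|\le2\kappa^2$.

**Observation 1:** Let $u$ be a spine node. Suppose that $e\in E\setminus Z$ has, at every special proper ancestor of $u$, the value leading towards $u$. Then the prototype of $e$ reaches $u$. Indeed, at a special ancestor it agrees with $e$, and at a plain ancestor all prototypes move towards $u$.

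In particular, only entities of $Z$ leave the spine at special nodes. The spine contains at most $\kappa$ leaves of $T$. So all but at most $2\kappa^2+\kappa\le w$ entities leave the spine at plain nodes.

To a plain node $u$ with attribute $a$ and spine child $u'$ we attach the piece $(a,\,L(u)\setminus L(u'))$. It is nonempty, because $T$ has no unary nodes. We shall form plans by cutting some plain nodes out of $T$, together with their side subtrees. What remains is $T_0$, and blocks are put in the places of the cuts.

**Observation 2:** In such a plan, let $u$ be a removed node with attribute $a$, and let $\beta$ be a block at the place of its cut. Then $Y_{\beta,a}$ is a window, and it contains the piece of $u$.

To see this, note that the entities of $E_0\cap C_\beta$, including $e_\beta$, lie in $L(u')$. So $Y_{\beta,a}$ avoids $E_0$ and contains $L(u)\setminus L(u')$. If $e\in C_\beta$ lies outside $Z\cup S_a$, then its prototype reaches $u$ by Observation 1 and continues to $u'$, so $e.a=e_\beta.a$. Therefore $Y_{\beta,a}\subseteq Z\cup S_a$, which has at most $w$ elements.

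A *run* is a maximal subpath of a segment whose pieces all have the same size.

**Claim 3:** There are at most $14\kappa w^5$ runs.

*Proof.* Call two consecutive nodes of a segment an *ascent* if the lower one has the larger piece. Let $A$ be the number of ascents.

Cut out all plain nodes. Sort the pieces of each segment by decreasing size, and make one block for each size that occurs. By Observation 2, these pieces form a solution for the resulting plan. Sorting by adjacent exchanges takes at least $A$ exchanges, and each lowers the sum of the nominal depths by at least $1$. So the value is at most $\mathrm{cost}(T)-A$.

There are at most $2\kappa w$ blocks, and a short block has at most $6w^2$ entities. Claim 2 gives

$$\mathrm{cost}(T)=\mathrm{opt}(E)\le\mathrm{cost}(T)-A+12\kappa w^4 .$$

Thus $A\le12\kappa w^4$. Cutting the segments at the ascents leaves at most $14\kappa w^4$ paths. Along each of them the sizes do not increase, so each contains at most $w$ runs. □

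Now cut out only the runs of length at least $6w$, and make one block for each, keeping their order. All blocks of this plan are long. By Observation 2 it has a solution of value $\mathrm{cost}(T)$. It has at most $14\kappa w^5\le w^9$ blocks, and

$$|E_0|\le w+14\kappa w^5\cdot6w^2\le w^9 .$$

To prove Lemma 2, list all plans with at most $w^9$ leaves and at most $w^9$ blocks, all of them long. There are $(Nm)^{O(w^9)}$ such plans. The costs of the pieces concern at most $w$ entities each, and are computed by dynamic programming over subsets. By Claim 2, no listed plan has a solution of value below $\mathrm{opt}(E)$. The plan just constructed attains this value. □

## 7 Counting Partitions

In this section we prove Lemma 3. The method is the rational interpolation of [10], which we know from its statement and outline in [9]. Applying it to a partition polynomial of linear degree is the idea of [9]. Inclusion–exclusion for partitions is from [12], and matching parity on the middle layers by a polynomial of low degree is a familiar device [13,14]. Only the adaptation and the presentation are ours.

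Let $n=|U|$. For a window $f$ of group $\beta$, put

$$\Phi_f=\prod_{\text{pieces }P\text{ in }f}\Bigl(1+y_\beta\,z^{\mathrm{cost}(P)}\prod_{u\in P}x_u\Bigr).$$

Let $\Gamma$ be the coefficient of $\prod_{u\in U}x_u$ in $\prod_f\Phi_f$. The coefficient of $z^c\prod_\beta y_\beta^{t_\beta}$ in $\Gamma$ counts the solutions of cost $c$, so it suffices to compute $\Gamma$. We work over the rationals, modulo $z^{N^2+1}$ and all $y_\beta^{N+1}$. An operation on such polynomials, or an evaluation of some $\Phi_f$, takes quasi-polynomially many arithmetic steps.

A *wire* is a pair $(u,f)$ with $u$ in the window $f$. Replace $x_u$ in $\Phi_f$ by a separate variable $v_{u,f}$. Let $\Psi(v)$ be the part of $\prod_f\Phi_f$ of degree exactly $n$ in these variables. The only monomial of degree $n$ that contains every $x_u$ is their product. So inclusion–exclusion gives

$$\Gamma=\sum_{x\in\{0,1\}^U}(-1)^{n-|x|}\,\Psi(v)\big|_{v_{u,f}=x_u}. \tag{3}$$

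If $\delta$ exceeds a small constant, evaluating (3) directly is fast enough. We therefore assume that $\delta$ is small and $N$ is large.

Put $\Delta=N^\delta w^{10}\log^3N$ and write $\Delta=N^\eta$. Then $\delta\le\eta=O(\delta)$. There are at most $N\Delta$ wires, and at most $\Delta$ at any window. Set

$$r=\lceil1/\eta\rceil,\qquad Q=\Bigl\lfloor\frac{\log N}{4\log r}\Bigr\rfloor,\qquad \Lambda=r^Q,\qquad \rho=8\sqrt{\eta\log r}.$$

Then $r\le\log N$, $\Lambda\le N^{1/4}$ and $\rho<1$. Also $\rho^2Q/2\ge4\log\Delta$. A *label* is a string in $\{1,\ldots,r\}^Q$. Give the elements $u$ labels $\lambda(u)$, using each label at most $\lceil N/\Lambda\rceil$ times.

### 7.1 Shortening the Wires

**Claim 4:** In polynomial time one can find labels $\lambda(f)$ for the windows, and a vector $M(x)$ of at most $9N/\Delta$ integer linear forms, with the following properties. On 0/1 vectors each form has absolute value at most $\sqrt N$. For every wire there is an identity

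$$x_u=c_{u,f}(M(x))+\sum_{u'}c_{u,f,u'}\,x_{u'}, \tag{4}$$

where $c_{u,f}$ is a linear function and all coefficients are rational. The sum is over elements $u'$ whose label differs from $\lambda(f)$ in at most $\rho Q$ places.

*Proof.* At most $N/\Delta$ elements lie on more than $\Delta^2$ wires. For each of them, include $x_u$ itself in $M$. This settles their wires, and we consider only the remaining wires from now on.

A wire has *type* $(\lambda(u),\lambda(f))$. Call a type *full* once it has at least $3N\Delta^3/\Lambda^2$ wires. Any element label occurs on at most $2N\Delta^2/\Lambda$ wires, and hence in at most $2\Lambda/(3\Delta)$ full types. Label the windows one at a time, adding no wire to a full type. At most $2\Lambda/3$ labels are excluded at each step, so this is possible. In the end, the largest number $\mu$ of wires of one type satisfies

$$\mu\le3N\Delta^3/\Lambda^2+\Delta\le4N\Delta^3/\Lambda^2 .$$

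For $1\le i\le\mu$, form a vector $X_i$ indexed by pairs of labels. Its entry at $(\mathbf a,\mathbf b)$ is $x_u$ if the $i$-th wire of that type is $(u,f)$, and is $0$ if there is no such wire.

Let $\sigma_j$ be the operator on these vectors that exchanges the $j$-th digits of the two labels. Put

$$\sigma=\sigma_1\cdots\sigma_Q,\qquad H=\sum_{j=1}^Q(1-\sigma_j)/2 .$$

For a single pair of digits, the exchange has an orthogonal eigenbasis made of the vectors $\mathbf e_{kk}$ and $\mathbf e_{kl}\pm\mathbf e_{lk}$ with $k<l$. A fraction $p=(r-1)/(2r)$ of them have eigenvalue $-1$. Their $Q$-fold tensor products $\chi$ form an orthogonal basis with entries in $\{0,\pm1\}$. If $\chi$ has $k$ factors of eigenvalue $-1$, then $H\chi=k\chi$ and $\sigma\chi=(-1)^k\chi$.

Call $\chi$ *rare* if $|k-pQ|>\rho Q/2$. For a uniformly random $\chi$, the number $k$ is binomial with parameters $Q$ and $p$. By Hoeffding's inequality, the fraction of rare vectors is at most $2\exp(-\rho^2Q/2)\le2\Delta^{-4}$. Include in $M$ the inner products $\langle\chi,X_i\rangle$ for all rare $\chi$ and all $i$. These are at most $2\mu\Lambda^2\Delta^{-4}\le8N/\Delta$ forms, each with at most $\Lambda^2\le\sqrt N$ terms.

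Let $\pi$ be a polynomial of degree at most $\rho Q$ with $\pi(k)=(-1)^k$ for all integers $k$ such that $|k-pQ|\le\rho Q/2$. The operator $\sigma-\pi(H)$ kills every basis vector that is not rare. So each entry of $(\sigma-\pi(H))X_i$ is a linear function of $M(x)$. For the $i$-th wire $(u,f)$ of type $(\mathbf a,\mathbf b)$ we have

$$x_u=(\sigma X_i)_{(\mathbf b,\mathbf a)}=\bigl((\sigma-\pi(H))X_i\bigr)_{(\mathbf b,\mathbf a)}+\bigl(\pi(H)X_i\bigr)_{(\mathbf b,\mathbf a)} .$$

The operator $\pi(H)$ is a combination of products of at most $\rho Q$ exchanges. Hence the last term uses only entries of $X_i$ whose first label differs from $\mathbf b=\lambda(f)$ in at most $\rho Q$ places. Each such entry is $0$ or is the variable of an element with that label. This is (4). □

### 7.2 Interpolation

Introduce a variable $\tau$, and deform (4) into

$$v_{u,f}(\tau)=c_{u,f}(M(x))+\sum_{u'}c_{u,f,u'}\,x_{u'}\prod_{j:\ \lambda(u')_j\ne\lambda(f)_j}(1-\tau/j).$$

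Let $\Gamma(\tau)$ be the sum (3) with $v_{u,f}(\tau)$ substituted for $v_{u,f}$. By (4), $\Gamma(0)=\Gamma$. Each $v_{u,f}(\tau)$ has degree at most $\rho Q$, so $\Gamma(\tau)$ has degree at most $\rho QN$.

Put $q=\lfloor\rho N\rfloor$. Since $Q(q+1)>\rho QN$, Hermite interpolation recovers $\Gamma(\tau)$ from its expansions to order $q$ at the points $1,\ldots,Q$. It remains to compute these expansions.

**Claim 5:** For $1\le j\le Q$, one can compute $\Gamma(j+\xi)$ modulo $\xi^{q+1}$ in $2^{O(\psi(\delta)N)}$ arithmetic steps.

*Proof.* For $1\le g\le r$, let $U_g=\{u:\lambda(u)_j=g\}$. Then $|U_g|\le N/r+\Lambda$. Let $x^g$ be the part of $x$ on $U_g$, so that $M(x)=\sum_gM(x^g)$.

Split the sum according to the vectors $\omega_g=M(x^g)$. The number of cases is at most $(2\sqrt N+1)^{9rN/\Delta}=2^{O(N/\log N)}$. Fix a case, and replace $M(x)$ in every $v_{u,f}$ by the constant $\sum_g\omega_g$.

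Use a variable $\zeta$ to record the degree, and work modulo $\zeta^{n+1}$ and $\xi^{q+1}$. Put

$$\Theta_g(x)=\prod_{f:\ \lambda(f)_j=g}\Phi_f\bigl(\zeta\,v(j+\xi)\bigr).$$

Then $\Psi$ is the coefficient of $\zeta^n$ in $\prod_g\Theta_g$.

If $\lambda(f)_j=g$, every variable outside $U_g$ appears in $v_{u,f}(j+\xi)$ with a coefficient divisible by $\xi$. So on 0/1 vectors we can expand $\Theta_g$ in the variables outside $U_g$ as

$$\Theta_g(x)=\sum_{A\subseteq U\setminus U_g}\theta_{g,A}(x^g)\prod_{u\in A}x_u ,$$

where $\xi^{|A|}$ divides $\theta_{g,A}$. By Möbius inversion, a value $\theta_{g,A}(x^g)$ is obtained from $2^{|A|}$ evaluations of $\Theta_g$.

Multiply these expansions. The contribution of our case is the coefficient of $\zeta^n$ in

$$\sum_{A_1,\ldots,A_r}\ \prod_{g=1}^r\Biggl(\ \sum_{x^g:\ M(x^g)=\omega_g}(-1)^{|U_g|-|x^g|}\,\theta_{g,A_g}(x^g)\prod_{u\in U_g\cap(A_1\cup\cdots\cup A_r)}x_u\Biggr).$$

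Only tuples with $\sum_g|A_g|\le q$ contribute, and there are at most $(er/\rho)^{\rho N}$ of them. Each inner sum has at most $2^{N/r+\Lambda}$ terms, and each term needs at most $2^q$ evaluations. The logarithm of the total work is therefore

$$O\bigl(\rho N\log(2er/\rho)+N/r+N/\log N\bigr)=O(\psi(\delta)N).$$

□

The coefficients in the $v_{u,f}(\tau)$ have polynomial bit length over a common denominator. Thanks to the truncation in $\zeta$, every intermediate number is a sum of at most $2^{\mathrm{poly}(N)}$ products of polynomially many of them. So all numbers, including those in the final interpolation, have $\mathrm{poly}(N)$ bits. This proves Lemma 3 and completes the proof of Theorem 1. □

## 8 Tables with Many Attributes

### 8.1 Proof of Theorem 2

Both directions merge small sets into bundles, a standard device in reductions for Set Cover [11,15,16].

*(b) implies (a).* With $D$ as in (1), the parameter $w$ is still polylogarithmic. By Lemmas 1 and 2, it suffices to solve $2^{o(N)}$ QP instances. Consider one of them. We may assume $\sum_\beta t_\beta s_\beta=|U|$, since otherwise it has no solution.

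Divide the quota of each group into *bundles* of at most $\lceil\log^2N\rceil$ pieces, with $b\le N/\log^2N+w^9$ bundles in all. Guess the total cost of each bundle. There are at most $(N^2+1)^b=2^{o(N)}$ guesses.

Add a new tag element for each bundle. The sets for a bundle consist of its tag and a union of disjoint pieces of its group, with the prescribed number and total cost. These sets have polylogarithmic size and can be listed in quasi-polynomial time. A cover by $b$ sets uses one set for each tag, and by counting elements it is a partition. So such a cover exists exactly when the guess is realized by a solution.

The universe has at most $N+o(N)$ elements. We use brute force if it has fewer than $\sqrt N$, and the algorithm of (b) otherwise.

*(a) implies (b).* Consider a Set Cover instance with $n$ elements, sets of size at most $k$, and budget $t$. We may assume $n/k\le t\le n$. Put $g=k\lceil\log n\rceil$. By adding fewer than $g$ new elements, each with its own singleton set and one unit of budget, we may also assume $t=bg$ for an integer $b$.

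Put $\ell=\lceil n/b\rceil+k$, which is polylogarithmic. Add $b\ell-n=o(n)$ dummy elements. Let $\mathcal F$ consist of all $\ell$-element sets whose non-dummy part can be covered by at most $g$ of the given sets. This family can be listed in quasi-polynomial time.

A partition of the enlarged universe into members of $\mathcal F$ gives a cover by at most $bg=t$ sets. Conversely, shrink a cover to $t$ disjoint parts, some possibly empty. Sort the parts by size and deal them cyclically into $b$ bundles. The sizes of the bundles differ by at most $k$, so the dummy elements can fill each of them to size $\ell$.

We may assume that $\mathcal F$ covers the universe, as otherwise the answer is no. In the manner of [2,4], form a table with an entity for each element and one further entity $e_0$. Each $S\in\mathcal F$ gives an attribute with distinct nonzero values on $S$ and value $0$ elsewhere.

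In any tree, each test on the path to $e_0$ splits off at most $\ell$ entities, and identifies them at once. So the optimal cost is at least $\ell b(b+1)/2+b$. Equality holds exactly when $\mathcal F$ contains a partition. The table has $n+o(n)$ entities and quasi-polynomially many attributes. □

### 8.2 Proof of Theorem 3

In MSSC, one orders the sets of a given cover so as to minimize the sum, over the elements, of the position of the first set containing the element. Feige et al. [6] proved that repeatedly taking a set with the most uncovered elements is within a factor $4$ of the optimum.

Take $D=\lceil4\sqrt N\rceil$, so that $6h+5\le3D$ for $N\ge2$. Run Solve, but at depth $D$ use the following tree for $E$.

First test the set $B$ found by Cluster($E$). In a class $X$, at most one entity equals the prototype, and the sets $S_a\cap X$ cover all the others. Test attributes in the greedy MSSC order for this cover, continuing along the values of the prototype. Each test splits off fewer than $4h$ entities. Identify these with at most $4h$ further tests each.

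As in [5], we compare the greedy order with a path of an optimal tree. Follow the prototype down an optimal tree for $X$. The attributes on its path cover every entity no later than its depth, except possibly the entity at a leaf reached by the prototype. If that entity needs to be covered, one more set does so. Hence the MSSC optimum is at most $\mathrm{opt}(X)+1$.

In our tree, the entity equal to the prototype pays at most $|X|$ after $B$. So the subtree for $X$ costs at most $4\,\mathrm{opt}(X)+4+(4h+1)|X|$.

Now let $E=L(v)$ for a node $v$ at depth $D$ of an optimal tree for $\mathcal E$. By Lemma 1, $|B|\le2h$. By Proposition 1(a), our tree for $E$ costs at most

$$4\,\mathrm{opt}(E)+(6h+5)|E|\le4\,\mathrm{opt}(E)+3D|E| .$$

Including the first $D$ levels, the entities of $E$ pay at most $4(D|E|+\mathrm{opt}(E))$. This is four times what they pay in the optimal tree. The search considers the first $D$ levels of that tree, so the best tree it finds costs at most $4\,\mathrm{opt}(\mathcal E)$. It makes at most $(D+1)Nm^D$ calls, each with polynomial work. □
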